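# Cross-Fitting Without Locality: All Limit Laws for Any Fixed Number of Folds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-fitted estimators are asymptotically normal under stability or locality conditions, and several non-normal limits are known for parametric learners. I determine all the limit laws that can occur with i.i.d. data and a fixed number of folds of comparable size, assuming only that the squared standardized scores are uniformly integrable. Every limit is built from independent Gaussian sequences, one for each subset of the folds. The statistic of a fold is linear in the sequences whose subsets contain that fold, with coefficients that are functions of the other sequences. Conversely, every such law is attained by learners that may use the fold labels, even under any mean-square stability rate slower than $1/n$. There are two consequences for inference. A limit law of the centered estimator has no atom, except possibly at zero. Under a moment bound, the test that sums the fold $t$-statistics has the same asymptotic worst-case size over all learners as it has in the Gaussian location model.

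## 1. Introduction

Cross-fitting evaluates each fold of the data with a model trained on the other folds. Each fold-level error is asymptotically normal on its own, almost regardless of the learner. Inference requires their joint distribution, which is much less well understood. When the standardized fitted score settles on a fixed function, the errors are asymptotically independent (Chernozhukov et al., 2018; Bayle et al., 2020; Austern and Zhou, 2025). This often fails when comparing similar models, testing for treatment effect heterogeneity, or evaluating a treatment rule that is not unique (Luedtke and van der Laan, 2016; Wager, 2025; Bayle et al., 2026). Fava (2026) shows that normality survives, with a corrected variance, if the learner is sufficiently stable and local. This leaves open what the limit can be for a black-box learner that has neither property.

A simple example shows what an answer must accommodate. An analyst tests whether a $d$-dimensional mean is zero by learning a direction on two folds and projecting the third fold on it. Suppose the data are $\mathcal N(0,I_d)$, and let $G_1,G_2,G_3$ be the normalized fold sums. The first fold statistic is
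$$S_1=\frac{G_1\cdot(G_2+G_3)}{|G_2+G_3|},$$
and $S_2,S_3$ are defined by symmetry.

When $d=1$, this is $G_1\operatorname{sign}(G_2+G_3)$, and the joint law is not normal. Limits of this type are derived for parametric learners by Kim and Ramdas (2024), He and Yan (2026), and Xu, Zheng and Yang (2026). They involve one Gaussian vector for each fold.

When $d\to\infty$, the inner products $G_k\cdot G_\ell/\sqrt d$ converge to independent standard normals $Z_{k\ell}$, and $S_1\leadsto(Z_{12}+Z_{13})/\sqrt2$. The folds are now correlated but jointly normal. This is the kind of behavior found by Fava (2026) for local learners and by Pintelas (2026) for high-dimensional ridge regression. It involves one Gaussian variable for each *pair* of folds.

Now add a tuning step. The learner has two independent groups of $d\to\infty$ features and keeps the group whose training mean is longer. Writing $Z_k$ for the limit of $(|G_k|^2-d)/\sqrt{2d}$ and adding a subscript for the group,
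$$S_1\leadsto\frac{Z_{12,a}+Z_{13,a}}{\sqrt2},\qquad a=\operatorname*{arg\,max}_{b\in\{1,2\}}\big(Z_{2,b}+Z_{3,b}+\sqrt2\,Z_{23,b}\big).\tag{1}$$
The pair variable $Z_{23}$ is evaluation noise for folds 2 and 3, and it also selects the model used on fold 1. Such feedback cannot occur with two folds. An arbitrary learner could conceivably produce far more complicated behavior, since it can react to single observations, rare coincidences, or parities of the data.

My first contribution is to show that nothing more complicated appears in the limit. For any fixed number $K$ of folds, under a uniform integrability condition, every limit law has the form
$$S_k=\sum_{C\ni k}\Phi_{k,C}\big((Z_B)_{B\not\ni k}\big)\cdot Z_C,\qquad \sum_{C\ni k}|\Phi_{k,C}|^2=1,\tag{2}$$
where the $Z_C$, $C\subseteq\{1,\dots,K\}$, are independent sequences of standard normals. Conversely, every law of this form is attained by learners that may use the fold labels.

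My second contribution is to derive results for inference that need no information on how the learner works. A limit law of the centered estimator has no atom away from zero. The smallest fixed critical value that is valid for all learners solves a problem posed entirely in the Gaussian location model.

The proof draws on several literatures.

- Independent variables indexed by subsets appear in the theory of exchangeable arrays (Hoover, 1979; Aldous, 1981). The closest result is the representation of rotatable arrays (Kallenberg, 2005, Chapter 8), which concerns one functional that is linear in *all* its arguments. Here there are $K$ functionals, each linear in a different argument and arbitrary in the rest.
- The limit space follows the approach of Elek and Szegedy (2012) to hypergraph limits.
- The use of independent copies to prove normality goes back to work on random projections (Diaconis and Freedman, 1984).
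- The passage from marginal to joint normality is in the spirit of de Jong (1990) and Peccati and Tudor (2005), who treat polynomials of fixed degree.

The new steps are joint normality with no bound on the degree, and a simultaneous factorization of the conditional covariances that respects what each learner can see.

Section 2 introduces the framework, Section 3 states the classification, Section 4 turns to inference, and Section 5 concludes. The proofs are in the appendices.

## 2. Setting and Notation

Let $W_1,\dots,W_n$ be i.i.d. from $P$, and let $W_0\sim P$ be an independent test point. Let $\xi$ be an independent seed that collects all algorithmic randomness. The indices $[n]=\{1,\dots,n\}$ are partitioned into folds $\mathsf s_1,\dots,\mathsf s_K$ of sizes $m_1,\dots,m_K$, which I treat as fixed. The distribution $P$, its sample space, and the learners may all change with $n$.

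A *design* is a list of pairs $(k_j,\mathsf t_j)$, $j=1,\dots,J$, where $\mathsf t_j\subseteq[K]$ is a set of training folds and $k_j\in[K]\setminus\mathsf t_j$ is a test fold. The model $\hat\eta_j$ is any measurable function of $\xi$ and the observations in the folds $\mathsf t_j$. For a jointly measurable family of scores $f_\eta$, such as loss differences or value estimates of treatment rules, define
$$\hat\theta_j=\frac1{m_{k_j}}\sum_{i\in\mathsf s_{k_j}}f_{\hat\eta_j}(W_i),\qquad\theta_j=Pf_{\hat\eta_j},\qquad\sigma_j^2=P(f_{\hat\eta_j}-\theta_j)^2,$$
where $Pf=\int f\,dP$ and $0<\sigma_j<\infty$. The standardized score and the fold statistic are
$$g_j=\frac{f_{\hat\eta_j}-\theta_j}{\sigma_j},\qquad S_{j,n}=\frac{\sqrt{m_{k_j}}\,(\hat\theta_j-\theta_j)}{\sigma_j}=\frac1{\sqrt{m_{k_j}}}\sum_{i\in\mathsf s_{k_j}}g_j(W_i).$$

I also record a *mark* $V_{j,n}$, which is any vector of fixed dimension computed from $\xi$ and the folds $\mathsf t_j$. It may be a selected tuning parameter, a rescaled $\sigma_j$, or the noncentrality $\sqrt{m_{k_j}}\theta_j/\sigma_j$ under a local alternative.

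**Example 1 ($K$-fold cross-fitting).** Take $J=K$, $k_j=j$, $\mathsf t_j=[K]\setminus\{j\}$, and equal folds. Let $\hat\theta$ and $\theta$ be the averages of the $\hat\theta_k$ and the $\theta_k$. For any deterministic scale $\bar\sigma_n>0$,
$$\frac{\sqrt n(\hat\theta-\theta)}{\bar\sigma_n}=\sum_{k=1}^KV_{k,n}S_{k,n},\qquad V_{k,n}=\frac{\sigma_k}{\sqrt K\,\bar\sigma_n}.\tag{3}$$

**Example 2 (Sequential validation).** Taking $k_j=j+1$ and $\mathsf t_j=\{1,\dots,j\}$ gives the sequential scheme of Wager (2025).

**Example 3 (Repeated cross-fitting).** Given finitely many partitions, use the cells of their common refinement as folds. Each fitted model contributes one statistic for each cell in its test set, and the estimation error is a linear combination of these statistics.

## 3. The Limit Laws of Cross-Fitting

I first state the assumption and define two classes of laws. I then show that they describe exactly the limits of cross-fitting.

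**Assumption 1.** *The number of folds and the design are fixed, and:*

1. *(Fold sizes).* $\liminf_n m_k/n>0$ *for every* $k$.
2. *(Tails).* *For every $j$, the variables $g_j(W_0)^2$ are uniformly integrable over $n$, and the marks $V_{j,n}$ are tight.*

The uniform integrability follows from the moment condition of Fava (2026), namely $\|g_j(W_0)\|_p\le\bar c$ for some $p>2$. It ensures that each $S_{j,n}$ is asymptotically standard normal. The vector $(S_{j,n},V_{j,n})_{j\le J}$ is tight, so every subsequence has a further subsequence that converges in law.

Write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm, in finite dimension or in $\ell^2$.

**Definition 1 (Hierarchical Gaussian law).** For each $C\subseteq[K]$, including $C=\emptyset$, let $Z_C=(Z_{C,r})_{r\ge1}$, where all the $Z_{C,r}$ are independent standard normals. A *hierarchical Gaussian law* is the law of $(S_j,V_j)_{j\le J}$, where
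$$S_j=\sum_{C:\ k_j\in C\subseteq\mathsf t_j\cup\{k_j\}}\Phi_{j,C}\cdot Z_C,\qquad\sum_C|\Phi_{j,C}|^2=1,\tag{4}$$
and $\Phi_{j,C}\in\ell^2$ and $V_j$ are measurable functions of $(Z_B)_{B\subseteq\mathsf t_j}$.

The coefficients in (4) are independent of the variables they multiply, so the series converges in $L^2$.

**Definition 2 (Location law).** Let $G_0,G_1,\dots,G_K$ be independent $\mathcal N(0,I_d)$ for some finite $d$. A *location law* is the law of $(h_j\cdot G_{k_j},V_j)_{j\le J}$, where the unit vector $h_j$ and the mark $V_j$ are measurable functions of $G_0$ and $(G_\ell)_{\ell\in\mathsf t_j}$.

Here $G_0$, like $Z_\emptyset$, plays the role of the seed.

**Theorem 1 (Classification of Limit Laws).** *Fix $K$ and a design. For a law $\mu$, the following are equivalent:*

*(a) For some distributions, learners and marks that satisfy Assumption 1, $(S_{j,n},V_{j,n})_{j\le J}\leadsto\mu$ along a subsequence.*

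*(b) $\mu$ is a hierarchical Gaussian law.*

*(c) $\mu$ is a weak limit of location laws.*

The main assertion is that (a) implies (b). It requires no stability, locality, convergence, or symmetry of the learner. The known limits correspond to special choices in (4).

| Regime | Sets $C$ used | Coefficients |
|---|---|---|
| Asymptotically independent folds | single folds | constant |
| Two-fold normal limit with correlation | single folds and the pair | constant |
| Parametric non-normal limits | single folds | random |
| The tuned learner in (1) | pairs | random, depending on pairs |

The next result shows that a weak stability condition does not by itself narrow this class. Let $\gamma_n$ be the largest value of $\mathbb E[\{g_j(W_0)-g_j'(W_0)\}^2]$ over $j$ and over the training observations, where $g_j'$ is refitted after that observation is replaced by an independent copy.

**Corollary 1 (Attainment by Stable Learners).** *Let $a_n\to\infty$ arbitrarily slowly, and let the fold sizes satisfy Assumption 1. Every hierarchical Gaussian law is the limit of $(S_{j,n},V_{j,n})_{j\le J}$ for a fixed $P$ and for learners, which may use the fold labels, with $g_j(W_0)\sim\mathcal N(0,1)$ and $n\gamma_n\le a_n$ for all large $n$.*

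For fixed $K$, the stability rates in Fava (2026) are slower than $1/n$. Among learners that may use the fold labels, such rates therefore exclude no limit law.

**Remark 1 (The largest set is needed).** In Example 1, the choice $S_1=\dots=S_K=Z_{[K],1}$ is a hierarchical Gaussian law, and every representation of it uses $C=[K]$. To see this, condition on $Z_\emptyset$ and expand the common value $S$ in Hermite polynomials. For each $k$, every term has total degree one in $(Z_C)_{C\ni k}$, so $S$ has degree at most $K$. A variable of finite degree at least two has heavier than Gaussian tails (Janson, 1997, Theorem 6.12). Since $S$ is standard normal, it has degree one, and so it is linear in $Z_{[K]}$. In particular, the weak limit in Theorem 1(c) cannot be omitted when $K\ge2$.

**Remark 2 (Permutation-invariant learners).** Fava (2026) applies one permutation-invariant algorithm to every training set. The implication from (a) to (b) covers this case, but the converse does not. For $K\ge3$, the variance bound of Pintelas (2026, Corollary 3) shows that a deterministic algorithm of this kind cannot produce the law in Remark 1. I do not characterize this subclass. The restriction disappears when folds are formed from a random label recorded in the data, since a permutation-invariant algorithm can then read the label.

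## 4. Anti-Concentration and Inference

Resampling methods typically require the limit law to be continuous at the relevant quantile (Politis and Romano, 1994; Guo and Shah, 2025). Normal margins do not ensure this, because two standard normals can be coupled so that their sum has an atom at any given point. Cross-fitting rules out such couplings.

**Theorem 2 (No Atoms Away From Zero).** *Let Assumption 1 hold with scalar marks. Then no subsequential limit law of $\sum_jV_{j,n}S_{j,n}$ has an atom in $\mathbb R\setminus\{0\}$.*

By (3), this applies to the usual centered estimator whenever the ratios $\sigma_k/\bar\sigma_n$ are tight. Zero is a real exception, as $S_1=-S_2=Z_{\{1,2\},1}$ shows.

For the rest of this section, consider Example 1. Let $\hat\sigma_k$ be the sample standard deviation of the score in test fold $k$, and define
$$\hat T_n=\frac1{\sqrt K}\sum_{k=1}^K\frac{\sqrt{n/K}\,(\hat\theta_k-\theta_k)}{\hat\sigma_k},$$
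with $\hat T_n=0$ if a denominator vanishes. Fix $p\in(2,\infty)$ and a finite $\bar c\ge\|\mathcal N(0,1)\|_p$. Let $\mathcal P_n$ consist of all distributions and learners with $\|g_k(W_0)\|_p\le\bar c$ for every $k$. Finally, let
$$\pi_K(x)=\sup\ \mathbb P\Big(\Big|\frac1{\sqrt K}\sum_{k=1}^Kh_k\cdot G_k\Big|>x\Big),$$
where the supremum is over location laws.

**Theorem 3 (Worst-Case Size).** *Fix $K$, $p$ and $\bar c$ as above.*

*(a) For every $x_0>0$,*
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\mathcal P_n}\ \sup_{|x|\ge x_0}\mathbb P(|\hat T_n-x|\le\delta)=0.$$

*(b) For every $x>0$,*
$$\sup_{\mathcal P_n}\mathbb P(|\hat T_n|>x)\to\pi_K(x).$$
*The function $\pi_K$ is continuous on $(0,\infty)$, with limit one at zero and limit zero at infinity.*

For $\alpha\in(0,1)$, let $q_\alpha$ be the smallest solution of $\pi_K(q)=\alpha$. Let $\hat w_k$ be weights proportional to $1/\hat\sigma_k$ that sum to one, and let $\hat\sigma$ be the harmonic mean of the $\hat\sigma_k$. Theorem 3 says that
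$$\widehat{\mathrm{CI}}_\alpha=\Big[\sum_k\hat w_k\hat\theta_k\pm q_\alpha\frac{\hat\sigma}{\sqrt n}\Big]$$
covers $\sum_k\hat w_k\theta_k$ with worst-case probability over $\mathcal P_n$ tending to exactly $1-\alpha$, and that every smaller constant undercovers. I do not evaluate $q_\alpha$. The theorem shows that any bound on it proved for Gaussian vectors holds for all learners and distributions in $\mathcal P_n$.

## 5. Conclusion

For a fixed number of comparable folds and uniformly integrable squared scores, the limits of cross-fitting are exactly the hierarchical Gaussian laws. They combine two mechanisms already seen in the literature: a Gaussian term can be shared by several folds, and Gaussian terms from the training folds can steer the fitted model. The representation gives anti-concentration away from zero and reduces worst-case calibration to the Gaussian location model. Two questions remain open: which of these laws a single permutation-invariant learner can produce, and what the limits are when the number of folds grows.

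## Appendix A. Proof That Every Limit Is Hierarchical Gaussian

This appendix proves that (a) implies (b) in Theorem 1. I first place the limits of all statistics on one probability space. I then split each score into components indexed by sets of folds. The components attached to one set are conditionally jointly Gaussian, and their covariances factor in the way that (4) requires. The last subsection assembles the representation.

### A.1 The Limit Space

Restrict $n$ to the subsequence in (a), and fix a nonprincipal ultrafilter $\mathcal U$ on it. The operation $\lim_{\mathcal U}$ assigns a limit to every sequence in a compact metric space. It commutes with continuous maps and agrees with ordinary limits.

Consider all tight sequences $X=(X_n)$, where $X_n$ is a real function of $(\xi,W_0,\dots,W_n)$. By Prokhorov's theorem, the joint laws of any finitely many of them converge along $\mathcal U$. These limits are consistent. Kolmogorov's theorem therefore gives one probability space carrying a variable $X^*$ for each $X$, with the limiting joint laws.

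The map $X\mapsto X^*$ commutes with continuous functions, and $\|X^*\|_2\le\lim_{\mathcal U}\|X_n\|_2$. If $X$ is uniformly integrable, then $\mathbb EX^*=\lim_{\mathcal U}\mathbb EX_n$. The vector $(S_j^*,V_j^*)_j$ has law $\mu$.

A *block* $I$ is a sequence of sets $I_n\subseteq\{0,\dots,n\}$. A sequence $X$ is *based on* $I$ if $X_n$ is a function of $\xi$ and $W_I=(W_i)_{i\in I_n}$. Let $\mathcal F_I$ be the completed $\sigma$-field generated by the limits of such sequences. Write
$$\mathcal F=\mathcal F_{[n]},\qquad -I=[n]\setminus I,\qquad I+0=I\cup\{0\}.$$
A set of folds is identified with its union, and braces around singletons are dropped.

*Every $\mathcal F_I$-measurable variable bounded by one is $X^*$ for a sequence based on $I$ and bounded by one.* Such limits include all continuous functions, bounded by one, of finitely many generators. It is therefore enough to show that they form a closed set in $L^2$. Suppose $\|X^{r*}-X^{(r+1)*}\|_2<2^{-r}$ for all $r$. Let $r(n)$ be the largest $r\le n$ such that $\|X_n^s-X_n^{s+1}\|_2<2^{-s}$ for all $s<r$. Each set $\{n:r(n)\ge r\}$ belongs to $\mathcal U$. Hence $X_n=X_n^{r(n)}$ satisfies $\|X^*-X^{r*}\|_2\le2^{1-r}$ for every $r$, which proves the claim.

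Testing against these variables shows that, for bounded sequences,
$$\mathbb E[X^*\mid\mathcal F_I]=\big(\mathbb E[X_n\mid\xi,W_I]\big)^*.$$

**Lemma A.1 (Conditioning).** *If $X$ is integrable and $\mathcal F_I$-measurable, then for any blocks $I_1,\dots,I_r$,*
$$\mathbb E\Big[X\,\Big|\,\bigvee_a\mathcal F_{I_a}\Big]=\mathbb E\Big[X\,\Big|\,\bigvee_a\mathcal F_{I\cap I_a}\Big].\tag{A.1}$$
*Moreover, for a fixed block $H$, the operators $E_I=\mathbb E[\,\cdot\mid\mathcal F_H\vee\mathcal F_I]$ satisfy*
$$E_IE_{I'}=E_{I\cap I'}.\tag{A.2}$$

*Proof.* It suffices to treat bounded $X$. After subtracting the right side of (A.1), assume that this side is zero. Represent $X$ by a bounded sequence $X_n$ based on $I$, and let $\psi_{a,n}$ be bounded sequences based on $I_a$.

By Fubini's theorem, the observations outside $I_n$ can be frozen at values for which $|\mathbb E[X_n\prod_a\psi_{a,n}]|$ does not decrease. The frozen $\psi_{a,n}$ are based on $I\cap I_a$, so the frozen expectation tends to zero along $\mathcal U$. Thus $\mathbb E[X\prod_a\psi_a^*]=0$. These products span a dense subspace of $L^2(\bigvee_a\mathcal F_{I_a})$, which proves (A.1).

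For (A.2), take bounded $\phi$ and $X$ that are $\mathcal F_H$- and $\mathcal F_{I'}$-measurable. By (A.1), $E_I(\phi X)=\phi E_IX$ is $\mathcal F_H\vee\mathcal F_{I\cap I'}$-measurable. By density, so is everything in the range of $E_IE_{I'}$. The tower property gives (A.2). ∎

### A.2 Decomposing the Scores

For a block $I\subseteq[n]$, define the space of limiting scores and their random inner product by
$$\mathcal M_I=\{u\in L^2(\mathcal F_{I+0}):\mathbb E[u\mid\mathcal F]=0\},\qquad\langle u,v\rangle=\mathbb E[uv\mid\mathcal F].$$
By (A.1), $\langle u,v\rangle$ is $\mathcal F_I$-measurable for $u,v\in\mathcal M_I$. Bounded scores are dense in $\mathcal M_I$. Each bounded score is the limit of $u_n(W_0)$ for uniformly bounded functions $u_n(\cdot)$ that depend on $(\xi,W_I)$ and satisfy $Pu_n=0$.

A *cell* is a block $c\subseteq[n]$ whose size tends to infinity. For bounded $u\in\mathcal M_{-c}$, put
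$$\mathbb G_c(u)=\Big(|c|^{-1/2}\sum_{i\in c}u_n(W_i)\Big)^*.\tag{A.3}$$
These sums have bounded fourth moments, so $\|\mathbb G_c(u)\|_2=\|u\|_2$. Hence $\mathbb G_c$ is well defined and extends to a linear isometry on $\mathcal M_{-c}$. The following properties hold for bounded scores and extend by continuity.

- **(G1)** $\mathbb G_c(\phi u)=\phi\,\mathbb G_c(u)$ for bounded $\mathcal F_{-c}$-measurable $\phi$. If $u\in\mathcal M_I$, then $\mathbb G_c(u)$ is $\mathcal F_{I\cup c}$-measurable.
- **(G2)** Given $\mathcal F_{-c}$, the variable $\mathbb G_c(u)$ is $\mathcal N(0,\langle u,u\rangle)$. Indeed, the conditional characteristic function of the sum in (A.3) is $\exp(-t^2Pu_n^2/2)+O(|c|^{-1/2})$.
- **(G3)** If $c$ is cut into $N$ cells $c_a$ whose sizes differ by at most one, then $\mathbb G_c(u)=N^{-1/2}\sum_a\mathbb G_{c_a}(u)$.

If the $u_n$ are centered and $u_n(W_0)^2$ is uniformly integrable, truncating and recentering approximates them in $L^2$ uniformly in $n$. So (A.3) remains true for them, and $\langle u,u\rangle=(Pu_n^2)^*$. In particular, with $u_j=g_j(W_0)^*$,
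$$S_j^*=\mathbb G_{k_j}(u_j),\qquad u_j\in\mathcal M_{\mathsf t_j},\qquad\langle u_j,u_j\rangle=1.\tag{A.4}$$

Fix a partition of $[n]$ into finitely many cells. For a set $B$ of cells, define
$$\Pi_Bu=\mathbb E[u\mid\mathcal F\vee\mathcal F_{B+0}],\qquad u_B=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\,\Pi_{B'}u,$$
where $|B\setminus B'|$ counts cells. By (A.2), $\Pi_B\Pi_{B'}=\Pi_{B\cap B'}$. As in the Hoeffding decomposition, the maps $u\mapsto u_B$ are therefore mutually orthogonal projections, and $\Pi_{B'}u_B=0$ unless $B\subseteq B'$. They commute with multiplication by bounded $\mathcal F$-measurable variables, so
$$\langle u_B,v_{B'}\rangle=0\qquad\text{for }B\ne B'.\tag{A.5}$$

Call $e\in\mathcal M_B$ *pure of type* $B$ if $e=e_B$. Informally, a pure score becomes orthogonal to itself when any one of its cells is redrawn. The projections preserve boundedness, so bounded pure scores are dense among pure scores.

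Let $u\in\mathcal M_H$ for a set $H$ of cells. For $B\subseteq H$, (A.1) gives $\Pi_Bu=\mathbb E[u\mid\mathcal F_H\vee\mathcal F_{B+0}]$. This is an $L^2$ limit of sums of products $\phi v$, with $\phi\in L^\infty(\mathcal F_H)$ and $v\in L^\infty(\mathcal F_{B+0})$. Subtracting conditional means given $\mathcal F$, we may take $v\in\mathcal M_B$. Applying the projection $(\cdot)_B$ yields
$$u=\sum_{B\subseteq H}u_B,\qquad u_B\in\overline{\operatorname{span}}\,\{\phi e:\ \phi\in L^\infty(\mathcal F_H),\ e\text{ pure of type }B\}.\tag{A.6}$$

**Lemma A.2 (Pure Scores).** *Let $e$ be pure of type $B$, let $c\notin B$ be a cell of the partition, and let $A=B\cup c$. Given $\bigvee_{a\in A}\mathcal F_{-a}$, the variable $\mathbb G_c(e)$ is $\mathcal N(0,\langle e,e\rangle)$.*

*Proof.* We may assume that $e$ is bounded, with representatives $e_n$. Let $\zeta_n$ be the real or the imaginary part of
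$$\exp\Big(\mathrm it|c|^{-1/2}\sum_{i\in c}e_n(W_i)\Big)-\exp(-t^2Pe_n^2/2).$$
It suffices to show that $\mathbb E[\zeta_n\prod_{a\in A}\psi_{a,n}]\to0$ along $\mathcal U$ whenever $\psi_{a,n}$ is based on $-a$ and bounded by one.

Draw two independent copies of each cell in $A$. For $\omega\in\{0,1\}^A$, let $\zeta_n^\omega$ and $e_n^\omega$ be computed with copy $\omega_a$ of each cell $a$ and with the common seed. Condition on the seed and on the cells outside $A$, apply Cauchy–Schwarz once for each $a\in A$, and average using Jensen's inequality. This gives the box inequality (Babai, Nisan and Szegedy, 1992; Gowers, 2007)
$$\Big|\mathbb E\Big[\zeta_n\prod_{a\in A}\psi_{a,n}\Big]\Big|^{2^{|A|}}\le\mathbb E\prod_\omega\zeta_n^\omega.\tag{A.7}$$

Suppose $\omega_b\ne\omega'_b$ for some $b\in B$. Freeze the copies not used by $\omega$ at values for which $\mathbb E|P(e_n^\omega e_n^{\omega'})|$ does not decrease. The frozen $e_n^{\omega'}$ represents a bounded score $v\in\mathcal M_{B\setminus b}$, and $\langle e,v\rangle=0$ by (A.5) and (A.6). Hence $\mathbb E|P(e_n^\omega e_n^{\omega'})|\to0$ along $\mathcal U$.

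Now condition on the seed and on all copies of the cells in $B$. The $2^{|A|}$ normalized sums have bounded summands. Their joint characteristic function is therefore that of a Gaussian vector with the same covariance, up to a uniform $o(1)$. The off-diagonal covariances are zero when $\omega_c\ne\omega'_c$, and otherwise tend to zero by the previous paragraph. With independent Gaussian sums, the factors $\zeta_n^\omega$ would be independent and centered. So the right side of (A.7) tends to zero. ∎

### A.3 Joint Normality

Fix a nonempty set $C$ of folds. With purity understood relative to the partition into folds, define
$$\mathcal F_{<C}=\bigvee_{k\in C}\mathcal F_{C\setminus k},\qquad\mathcal L_k=\{\mathbb G_k(e):e\text{ pure of type }C\setminus k\}\quad(k\in C),$$
and write $(Y\mid Y')=\mathbb E[YY'\mid\mathcal F_{<C}]$. Each $\mathcal L_k$ is a closed subspace of $L^2(\mathcal F_C)$. By Lemma A.2, it is centered Gaussian given $\mathcal F_{<C}$, with
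$$\big(\mathbb G_k(e)\mid\mathbb G_k(e')\big)=\langle e,e'\rangle.\tag{A.8}$$
The next result treats different $k$ together.

**Proposition A.1 (Joint Normality).**

*(a) Given $\mathcal F_{<C}$, every element of $\sum_{k\in C}\mathcal L_k$ is centered normal.*

*(b) If $Y\in\mathcal L_k$ and $Y'\in\mathcal L_\ell$, then $(Y\mid Y')$ is $\mathcal F_{C\setminus k}\vee\mathcal F_{C\setminus\ell}$-measurable.*

*Proof.* Both claims are preserved by scaling and by $L^2$ limits. So take $Y_k=\mathbb G_k(e_k)\in\mathcal L_k$ with $|e_k|\le1$, and let $Y=\sum_kY_k$.

**Step 1. A martingale.** Cut each fold into $N$ cells whose sizes differ by at most one, and decompose $e_k=\sum_Be_{k,B}$ relative to this finer partition. Purity gives $\Pi_{C\setminus\{k,\ell\}}e_k=0$ for $\ell\in C\setminus k$. Hence $e_{k,B}=0$ unless $B$ meets every fold of $C\setminus k$.

Let $A$ range over the sets of cells within $C$ that meet every fold of $C$. Define
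$$Y_{k,A}=N^{-1/2}\,\mathbb G_c(e_{k,A\setminus c})$$
if $A$ contains exactly one cell $c$ of fold $k$, and $Y_{k,A}=0$ otherwise. By (G3), $Y_k=\sum_AY_{k,A}$. By (A.6), (G1) and Lemma A.2,
$$Y_{k,A}\text{ is }\mathcal F_{C\setminus k}\vee\mathcal F_A\text{-measurable},\qquad\mathbb E\Big[Y_{k,A}\,\Big|\,\bigvee_{a\in A}\mathcal F_{-a}\Big]=0.\tag{A.9}$$

List the sets $A$ in order of nondecreasing cardinality. Start with $\mathcal F_{<C}$ and adjoin the $\mathcal F_A$ one at a time. Each $C\setminus k$, and each set listed before $A$, misses a cell of $A$. So (A.9) shows that, for every $k$, the $Y_{k,A}$ are martingale differences in this common filtration.

**Step 2. Fourth moments.** Put $w_{k,B}=\langle e_{k,B},e_{k,B}\rangle$. By (A.5), $\sum_Bw_{k,B}\le1$. Let $\mathscr S$ be any family of sets $A$ whose only cell in fold $k$ is $c$. By (G2) and the conditional Minkowski inequality,
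$$\mathbb E\Big(\sum_{A\in\mathscr S}Y_{k,A}^2\Big)^2\le\frac3{N^2}\,\mathbb E\Big(\sum_{A\in\mathscr S}w_{k,A\setminus c}\Big)^2.\tag{A.10}$$
For fixed $c$, these bounds sum to at most $3/N^2$ over disjoint families. Summing also over the $N$ cells $c$ gives at most $3/N$. In particular, $\sum_A\mathbb EY_{k,A}^4\le3/N$.

**Step 3. Quadratic covariation.** Fix $k,\ell\in C$, possibly equal, and put
$$\Gamma=\sum_AY_{k,A}Y_{\ell,A},\qquad\mathcal B=\mathcal F_{C\setminus k}\vee\mathcal F_{C\setminus\ell}.$$
Write $\Gamma=\sum_{c,c'}\Gamma_{cc'}$, where $\Gamma_{cc'}$ collects the sets $A$ whose only cell in fold $k$ is $c$ and whose only cell in fold $\ell$ is $c'$. When $k=\ell$, only $c=c'$ occurs.

By (A.9), $\Gamma_{cc'}$ is $\mathcal B\vee\mathcal F_I$-measurable, where $I=(C\setminus\{k,\ell\})\cup c\cup c'$. Take bounded $\phi$ and $X$ that are $\mathcal B$- and $\mathcal F_I$-measurable. Since $\mathcal B\subseteq\mathcal F_{-c}\vee\mathcal F_{-c'}$, (A.1) gives
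$$\mathbb E[\phi X\mid\mathcal F_{-c}\vee\mathcal F_{-c'}]=\phi\,\mathbb E[X\mid\mathcal F_{I\setminus c}\vee\mathcal F_{I\setminus c'}],$$
which is $\mathcal B$-measurable. By density,
$$\mathbb E[\Gamma_{cc'}\mid\mathcal F_{-c}\vee\mathcal F_{-c'}]=\mathbb E[\Gamma_{cc'}\mid\mathcal B].$$

The term indexed by any other pair is $\mathcal F_{-c}\vee\mathcal F_{-c'}$-measurable, because its block $I$ misses $c$ or $c'$. The variables $\Gamma_{cc'}-\mathbb E[\Gamma_{cc'}\mid\mathcal B]$ are therefore uncorrelated. By Cauchy–Schwarz, with sums over the sets $A$ in $\Gamma_{cc'}$,
$$2\Gamma_{cc'}^2\le\Big(\sum Y_{k,A}^2\Big)^2+\Big(\sum Y_{\ell,A}^2\Big)^2.$$
Step 2 now gives
$$\mathbb E\big(\Gamma-\mathbb E[\Gamma\mid\mathcal B]\big)^2\le\sum_{c,c'}\mathbb E\Gamma_{cc'}^2\le3/N.\tag{A.11}$$

**Step 4. Conclusion.** Martingale orthogonality gives $\mathbb E[\Gamma\mid\mathcal F_{<C}]=(Y_k\mid Y_\ell)$ for every $N$. Since $\mathcal B\subseteq\mathcal F_{<C}$, (A.11) places this variable within $\sqrt{3/N}$ of $L^2(\mathcal B)$. Letting $N\to\infty$ proves (b).

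The same bound gives $\|\Gamma-(Y_k\mid Y_\ell)\|_2^2\le3/N$. Hence the martingale differences $X_A=\sum_kY_{k,A}$ satisfy
$$\sum_AX_A=Y,\qquad\sum_A\mathbb EX_A^4\to0,\qquad\sum_AX_A^2\to(Y\mid Y)\text{ in }L^2.$$

By McLeish (1974, Theorem 2.3), the row sums of a martingale difference array converge to $\mathcal N(0,1)$ if the largest increment tends to zero in $L^2$ and the sum of squares tends to one in probability. Take any event $E\in\mathcal F_{<C}$ of positive probability on which $(Y\mid Y)$ is bounded away from zero. Apply the theorem to $X_A/(Y\mid Y)^{1/2}$ under $\mathbb P(\cdot\mid E)$. The row sum $Y/(Y\mid Y)^{1/2}$ does not depend on $N$, so it is exactly standard normal given $E$. Since $Y=0$ where $(Y\mid Y)=0$, this proves (a). ∎

### A.4 Factoring the Covariances

An arbitrary square root of the conditional covariance matrix would let the coefficients of fold $k$ depend on fold $k$ itself. This subsection constructs one that does not. Keep $C$ fixed, and let $\Lambda_k$ be the orthogonal projection of $L^2(\mathcal F_C)$ onto $\mathcal L_k$.

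**Lemma A.3 (Commutation).** *The projections $\Lambda_k$, $k\in C$, commute.*

*Proof.* It suffices to show that $\Lambda_\ell X\in\mathcal L_k$ when $\ell\ne k$ and $X=\mathbb G_k(u)\in\mathcal L_k$ has centered representatives with $|u_n|\le1$.

**Step 1. Reduction.** Let $\mathcal K_k=\mathbb G_k(\mathcal M_{C\setminus k})$. By (A.6) and (G1), this closed space is the sum of $\mathcal L_k$ and a subspace of $L^2(\mathcal F_{<C})$. By Lemma A.2, $\mathcal L_k$ is orthogonal to $L^2(\mathcal F_{<C})$. Thus $\Lambda_\ell X$ is also the projection of $X$ onto $\mathcal K_\ell$, and it is enough to prove that it lies in $\mathcal K_k$.

**Step 2. A bilinear approximation.** Let $O$ consist of the seed and the folds in $C\setminus\{k,\ell\}$. Define
$$x(w,w')=\frac1{m_\ell}\sum_{i'\in\mathsf s_\ell}\Big(\mathbb E[u_n(w)\mid O,W_{i'}=w']-\mathbb E[u_n(w)\mid O]\Big).$$
This kernel is bounded by two and centered in each argument. Jensen's and Bessel's inequalities give $m_\ell\int x(w,w')^2\,dP(w')\le1$ for every $w$. Put
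$$\tau(w')=m_\ell\int x(w,w')^2\,dP(w),\qquad v_n(w')=\sqrt{m_\ell/m_k}\sum_{i\in\mathsf s_k}x(W_i,w').$$
Then $P\tau\le1$ and $\mathbb E[v_n(w')^2\mid O]=\tau(w')$.

For $M>0$, let $x^M$ be $x(w,w')\mathbf 1\{\tau(w')\le M\}$ recentered in $w'$, and set
$$X_n^M=m_k^{-1/2}\sum_{i\in\mathsf s_k}\sum_{i'\in\mathsf s_\ell}x^M(W_i,W_{i'}).$$
This statistic can be read in two ways.

- As a normalized sum over fold $k$, its score is $\sum_{i'}x^M(w,W_{i'})$. Given $O$, this is a sum of independent centered terms, bounded by four, with total variance at most one.
- As a normalized sum over fold $\ell$, its score is the centered version of $v_n\mathbf 1\{\tau\le M\}$. Before centering, and given $O$, this is a sum of independent centered terms, bounded by $2\sqrt{m_\ell/m_k}$, with total variance at most $M$.

Because the fold sizes are comparable, both scores have fourth moments bounded in $n$. Hence $X^{M*}\in\mathcal K_k\cap\mathcal K_\ell$, and $\|X^{M*}\|_2\le1$.

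**Step 3. Removing the truncation.** Take a bounded $y\in\mathcal M_{C\setminus\ell}$ with centered representatives $|y_n|\le1$. Conditioning on one observation of fold $\ell$ at a time gives
$$\mathbb E[X\,\mathbb G_\ell(y)]=\lim_{\mathcal U}\mathbb E\,P(v_ny_n),\qquad\mathbb E[X^{M*}\mathbb G_\ell(y)]=\lim_{\mathcal U}\mathbb E\,P(v_n\mathbf 1\{\tau\le M\}y_n).$$
By the Cauchy–Schwarz and Markov inequalities, these differ by at most $M^{-1/2}$. So $X^{M*}$ converges weakly, as $M\to\infty$, to the projection of $X$ onto $\mathcal K_\ell$. Since $\mathcal K_k$ is weakly closed, that projection lies in $\mathcal K_k$. ∎

**Proposition A.2 (Factorization).** *For any countable family $Y_i\in\mathcal L_{k(i)}$, there are $\ell^2$-valued random vectors $\psi_i$ such that $\psi_i$ is $\mathcal F_{C\setminus k(i)}$-measurable and*
$$(Y_i\mid Y_{i'})=\psi_i\cdot\psi_{i'}\qquad\text{for all }i,i'.$$

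*Proof.* Let $\mathcal A=L^\infty(\mathcal F_{<C})$. For nonempty $D\subseteq C$, put
$$\mathcal A_D=L^\infty(\mathcal F_{C\setminus D}),\qquad\mathcal L_D=\bigcap_{k\in D}\mathcal L_k,\qquad\mathcal E_D=\overline{\operatorname{span}}(\mathcal A\cdot\mathcal L_D).$$
By (G1), multiplication by $\mathcal A_D$ preserves $\mathcal L_D$. In particular, $\Lambda_k$ commutes with multiplication by $\mathcal A_k$. By Lemma A.3, $\Lambda_k\mathcal L_D\subseteq\mathcal L_{D\cup k}$.

**Step 1. An invariance property.** I claim that, for every $k\in C$,
$$\Lambda_k\mathcal E_D\subseteq\overline{\operatorname{span}}(\mathcal A_k\cdot\mathcal L_{D\cup k})\subseteq\mathcal E_{D\cup k}\subseteq\mathcal E_D.\tag{A.12}$$
Only the first inclusion needs proof. Let $Y\in\mathcal L_D$, $Y'\in\mathcal L_k$ and $\phi\in\mathcal A$. By Proposition A.1(b), $(Y\mid Y')$ is $\mathcal F_{C\setminus k}\vee\mathcal F_{C\setminus\ell}$-measurable for every $\ell\in D$. By (A.2), it is $\mathcal F_{C\setminus k}\vee\mathcal F_{C\setminus D}$-measurable.

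Let $\bar\phi$ be the conditional expectation of $\phi$ given this last $\sigma$-field. Then $\mathbb E[\phi YY']=\mathbb E[\bar\phi YY']$ for every $Y'\in\mathcal L_k$, so $\Lambda_k(\phi Y)=\Lambda_k(\bar\phi Y)$. The variable $\bar\phi$ is a limit in probability of uniformly bounded sums of products $\phi_k\phi_D$, with $\phi_k\in\mathcal A_k$ and $\phi_D\in\mathcal A_D$. For each product,
$$\Lambda_k(\phi_k\phi_DY)=\phi_k\Lambda_k(\phi_DY)\in\mathcal A_k\cdot\mathcal L_{D\cup k}.$$
This proves (A.12).

**Step 2. An orthogonal splitting.** Let $Q_D$ be the projection onto $\mathcal E_D$. This space is invariant under multiplication by $\mathcal A$ and under every $\Lambda_k$. These operators are self-adjoint, so $Q_D$ commutes with them. It therefore preserves each $\mathcal L_{D'}$ and each $\mathcal E_{D'}$, and so it commutes with each $Q_{D'}$.

For $Y\in\mathcal L_k$ and $\phi\in\mathcal A$, (A.12) gives $Q_D(\phi Y)=\phi\Lambda_kQ_DY\in\mathcal E_{D\cup k}$. Hence $\mathcal E_D\cap\mathcal E_k=\mathcal E_{D\cup k}$. By induction, the mutually orthogonal projections
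$$R_D=\prod_{k\in D}Q_k\prod_{k\in C\setminus D}(1-Q_k)$$
have range in $\mathcal E_D$. They commute with multiplication by $\mathcal A$, so
$$(R_DY\mid R_{D'}Y')=0\qquad\text{for }D\ne D'.\tag{A.13}$$

If $Y\in\mathcal L_k$, then $Q_kY=Y$, so $Y=\sum_{D\ni k}R_DY$. Each term lies in $\mathcal L_k\cap\mathcal E_D$. By (A.12),
$$R_DY\in\overline{\operatorname{span}}(\mathcal A_k\cdot\mathcal L_D).\tag{A.14}$$

**Step 3. Coordinates.** Fix $D$. Choose a sequence $M_1,M_2,\ldots\in\mathcal L_D$ that suffices in (A.14) for all the $Y_i$ with $k(i)\in D$. By (A.8), the matrix $(M_r\mid M_s)$ is $\mathcal F_{C\setminus\ell}$-measurable for each $\ell\in D$. By (A.1), it is $\mathcal F_{C\setminus D}$-measurable. It is almost surely positive semidefinite. Cholesky factorization therefore gives $\mathcal F_{C\setminus D}$-measurable vectors $\hat M_r\in\ell^2$ with $\hat M_r\cdot\hat M_s=(M_r\mid M_s)$.

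The map $\sum_r\phi_rM_r\mapsto\sum_r\phi_r\hat M_r$, defined on finite sums with $\phi_r\in\mathcal A$, turns $(\cdot\mid\cdot)$ into the pointwise inner product. It is thus an $L^2$ isometry, and it extends to the closure with the same property. For $D\ni k(i)$, let $\psi_{i,D}$ be the image of $R_DY_i$. By (A.14), and since $C\setminus D\subseteq C\setminus k(i)$, this vector is $\mathcal F_{C\setminus k(i)}$-measurable.

Set $\psi_{i,D}=0$ for the other sets $D$, and let $\psi_i$ be the direct sum of the $\psi_{i,D}$. The claim follows from (A.13). ∎

### A.5 Assembling the Representation

**Step 1. Countably many variables.** By (A.4) and (A.6), each $u_j$ is an $L^2$ limit of finite sums $u_j^{(r)}=\sum\phi e$, where $\phi\in L^\infty(\mathcal F_{\mathsf t_j})$ and $e$ is pure of some type $B\subseteq\mathsf t_j$. Thus $S_j^*$ is the $L^2$ limit of
$$S_j^{(r)}=\sum\phi\,Y,\qquad Y=\mathbb G_{k_j}(e).$$
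Attach each such $Y$ to the set $C=B\cup k_j$, and let $\mathbf Y_C$ be the countable family attached to $C$. By Propositions A.1 and A.2, $\mathbf Y_C$ is centered Gaussian given $\mathcal F_{<C}$, with covariances $\psi\cdot\psi'$. Shift coordinates so that every $\psi$ has first coordinate zero.

For each $C\subseteq[K]$, let $U_C$ be a countable list of $\mathcal F_C$-measurable variables that contains:

- the family $\mathbf Y_C$;
- the coefficients $\phi$ and the mark $V_j^*$ for every $j$ with $\mathsf t_j=C$;
- the coordinates of every $\psi$ that belongs to a score $e$ of type $C$.

Enlarge these lists in order of decreasing $|C|$, as follows. For nonempty $C$, the conditional law of $U_C$ given $\mathcal F_{<C}$ is a function of countably many variables, each measurable for some $\mathcal F_{C\setminus k}$. Add them to the corresponding lists $U_{C\setminus k}$.

Now order the sets by nondecreasing cardinality. Every list that precedes $U_C$ is measurable for $\bigvee_{k\in C}\mathcal F_{-k}$. By (A.1), the law of $U_C$ given this $\sigma$-field equals its law given $\mathcal F_{<C}$. Hence the law of $U_C$ given all earlier lists depends only on $(U_B)_{B\subsetneq C}$. Under this law, $\mathbf Y_C$ is centered Gaussian with covariances $\psi\cdot\psi'$.

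**Step 2. Simulating the lists.** Take independent sequences $Z_C$ as in Definition 1, and generate copies $\tilde U_C$ in the same order. Draw $\tilde U_\emptyset$ using $Z_\emptyset$. For nonempty $C$, first set $\tilde Y=\tilde\psi\cdot Z_C$ for each member of $\mathbf Y_C$. Then use the spare coordinate $Z_{C,1}$ to draw the rest of $\tilde U_C$ from its conditional law given $\tilde{\mathbf Y}_C$ and $(\tilde U_B)_{B\subsetneq C}$.

By induction, $(\tilde U_C)_C$ has the same law as $(U_C)_C$, and $\tilde U_C$ is a function of $(Z_B)_{B\subseteq C}$.

**Step 3. Passing to the limit.** The copy of $S_j^{(r)}$ is $\sum_C\Phi_{j,C}^{(r)}\cdot Z_C$, where $\Phi_{j,C}^{(r)}=\sum\tilde\phi\tilde\psi$ collects the terms attached to $C$. These coefficients are functions of $(Z_B)_{B\subseteq\mathsf t_j}$, and only sets with $k_j\in C\subseteq\mathsf t_j\cup k_j$ occur. The map from such coefficients to the sum is an $L^2$ isometry. Since $S_j^{(r)}$ is Cauchy, the coefficients converge in $L^2$ to limits $\Phi_{j,C}$.

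By (A.5) and (A.8), $\sum_C|\Phi_{j,C}^{(r)}|^2$ has the law of $\langle u_j^{(r)},u_j^{(r)}\rangle$, which tends to one in $L^1$. Hence $\sum_C|\Phi_{j,C}|^2=1$. The resulting sums, together with the copies of the marks, have the joint law $\mu$ of $(S_j^*,V_j^*)_j$. This proves that (a) implies (b). ∎

## Appendix B. Remaining Proofs

### B.1 End of the Proof of Theorem 1, and Proof of Corollary 1

**Step 1. (b) implies (c).** Approximate $\Phi_j=(\Phi_{j,C})_C$ in $L^2$ by bounded continuous functions of finitely many coordinates of $(Z_B)_{B\subseteq\mathsf t_j}$, with finitely many nonzero entries. Approximate $V_j$ in probability by continuous functions of finitely many of the same coordinates. The corresponding triples $(S_j,V_j,|\Phi_j|)$ converge in probability.

Fix one such approximation, involving only the $Z_{C,r}$ with $r\le R$. Index the coordinates of the vectors $G_k$ by triples $(C,r,a)$ with $r\le R$ and $a\le b$. Use coordinates of $G_0$ for $Z_\emptyset$. For nonempty $C$, replace $Z_{C,r}$ by
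$$Z_{C,r}^{(b)}=\frac1{\sqrt b}\sum_{a=1}^b\prod_{k\in C}G_{k,(C,r,a)}.$$
These variables are independent and converge to standard normals as $b\to\infty$.

For each $k\in C$, we can write $Z_{C,r}^{(b)}=v_{C,r,k}\cdot G_k$, where $v_{C,r,k}$ is a function of $(G_\ell)_{\ell\in C\setminus k}$. For distinct $(C,r)$ these vectors have disjoint supports, and their norms tend to one by the law of large numbers. Put
$$h_j=\sum_{C,r}\Phi_{j,C,r}(Z^{(b)})\,v_{C,r,k_j}.$$
This vector depends only on $G_0$ and $(G_\ell)_{\ell\in\mathsf t_j}$. Jointly over $j$, the triples $(h_j\cdot G_{k_j},V_j(Z^{(b)}),|h_j|)$ converge in law to those of the fixed approximation.

Along a diagonal sequence, the first two entries converge to $\mu$ and $|h_j|\to1$ in probability. Dividing $h_j$ by its norm, and using a fixed unit vector when $h_j=0$, gives location laws that converge to $\mu$.

**Step 2. Smoothing.** In a location law, approximate $h_j$ in $L^2$ by a bounded Lipschitz function $\tilde h_j$. Add one dimension and use $(\tilde h_j,\epsilon)/|(\tilde h_j,\epsilon)|$ for a small $\epsilon>0$. This is a Lipschitz unit vector. So any $\mu$ as in (c) is the limit of location laws $\mu_r$ of dimension $d_r$ whose vectors $h_j$ are $L_r$-Lipschitz.

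**Step 3. (c) implies (a), with stable learners.** Let $P$ be the law of an infinite sequence of independent standard normals. Let $G_k$ be the first $d_r$ coordinates of $m_k^{-1/2}\sum_{i\in\mathsf s_k}W_i$, and take $G_0$ from the seed. The scores $g_j(w)=h_j\cdot(w_1,\dots,w_{d_r})$ are centered, have unit variance, and satisfy $g_j(W_0)\sim\mathcal N(0,1)$. The fold statistics and marks have law exactly $\mu_r$ for every $n$. Moreover,
$$\gamma_n\le\frac{2d_rL_r^2}{\min_km_k}.$$
Let $r=r(n)\to\infty$ slowly enough that $n\gamma_n\le a_n$ for all large $n$. This proves (a) and Corollary 1. ∎

### B.2 Proof of Theorem 2

Pass to a further subsequence along which the statistics and marks converge jointly. By Theorem 1, the limit is $T=\sum_jV_jS_j$ under a hierarchical Gaussian law. Write $T=\sum_kT_k$, where $T_k$ collects the terms with $k_j=k$.

**Step 1. Rotating the folds.** For each $C$, take independent copies $Z_C^\omega$, $\omega\in\{0,1\}^C$. With $\chi_0=\cos$ and $\chi_1=\sin$, define for $\vartheta\in\mathbb R^K$
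$$Z_C(\vartheta)=\sum_{\omega\in\{0,1\}^C}Z_C^\omega\prod_{k\in C}\chi_{\omega_k}(\vartheta_k).$$
For each $\vartheta$, the family $Z(\vartheta)$ has the law of $Z$. Let $T(\vartheta)$ and $T_k(\vartheta)$ be computed from it.

For every bounded measurable $F$, we have $F(Z(\vartheta))\to F(Z(0))$ in $L^1$ as $\vartheta\to0$. This is clear for bounded continuous functions of finitely many coordinates. It extends to all $F$ by density, because the law of $Z(\vartheta)$ does not depend on $\vartheta$.

**Step 2. A difference equation.** For $\epsilon\in(0,\pi)$, let $\mathbf e_k$ be the $k$-th coordinate vector and define
$$(\Delta_kF)(\vartheta)=F(\vartheta+\epsilon\mathbf e_k)+F(\vartheta-\epsilon\mathbf e_k)-2\cos(\epsilon)F(\vartheta).$$
The operator $\Delta_k$ annihilates $\cos\vartheta_k$ and $\sin\vartheta_k$, and hence every $Z_C(\vartheta)$ with $k\in C$. The coefficients and marks in $T_k(\vartheta)$ do not depend on $\vartheta_k$. So $\Delta_kT_k(\vartheta)=0$ almost surely for each $\vartheta$. The operators commute, and therefore
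$$(\Delta_1\cdots\Delta_KT)(0)=0\qquad\text{almost surely}.\tag{B.1}$$

**Step 3. Conclusion.** Fix $x\ne0$, and let $E_\epsilon$ be the event that $T(\vartheta)=x$ for all $\vartheta\in\{-\epsilon,0,\epsilon\}^K$. On $E_\epsilon$, the left side of (B.1) equals $(2-2\cos\epsilon)^Kx\ne0$. Thus $\mathbb P(E_\epsilon)=0$. By Step 1, applied to the indicator of $\{T=x\}$, we also have $\mathbb P(E_\epsilon)\to\mathbb P(T=x)$ as $\epsilon\to0$. Hence $\mathbb P(T=x)=0$. ∎

### B.3 Proof of Theorem 3

Along any sequence of members of $\mathcal P_n$, Assumption 1 holds with constant marks. Truncation and the conditional law of large numbers give $\hat\sigma_k/\sigma_k\to1$ in probability. Hence
$$\hat T_n=K^{-1/2}\sum_kS_{k,n}+o_p(1).$$
So $\hat T_n$ is tight, and Theorems 1 and 2 apply to its subsequential limits.

Suppose (a) fails. Then there are $a>0$, $\delta_r\to0$, $n_r\to\infty$, points $|x_r|\ge x_0$, and members of $\mathcal P_{n_r}$ with $\mathbb P(|\hat T_{n_r}-x_r|\le\delta_r)\ge a$. By tightness, the $x_r$ are bounded. Pass to a subsequence along which $x_r\to x\ne0$ and $\hat T_{n_r}$ converges in law. The limit puts mass at least $a$ on every closed neighborhood of $x$, so it has an atom there. This contradicts Theorem 2.

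For the lower bound in (b), Step 3 of Appendix B.1 realizes any location law within $\mathcal P_n$ for every $n$. The Lipschitz property was used there only to bound $\gamma_n$. The portmanteau theorem gives
$$\liminf_n\sup_{\mathcal P_n}\mathbb P(|\hat T_n|>x)\ge\pi_K(x).$$

For the upper bound, choose members of $\mathcal P_n$ and a subsequence along which the limit superior is attained and the fold statistics converge. Let $T$ be the limit of $\hat T_n$. By Theorem 2, the probabilities converge to $\mathbb P(|T|>x)$. By Theorem 1(c) and the portmanteau theorem for open sets, this is at most $\pi_K(x)$.

Since every location law is realized in $\mathcal P_n$ for every $n$, part (a) makes their tail functions equicontinuous at each $x>0$. Their supremum $\pi_K$ is therefore continuous. Constant vectors $h_k$ give a standard normal statistic, so $\pi_K(x)\to1$ as $x\downarrow0$. Finally, the statistic has second moment at most $K$ under every location law, so $\pi_K(x)\le K/x^2\to0$ as $x\to\infty$. ∎
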